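# How Much of an Invariant Can Dynamic Reductions Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic reduction of Günther, Laarman, Sokolova and Weissenbacher lets a model checker prove a concurrent program safe with an invariant of a reduced system. Given such an invariant as a circuit, we ask how hard it remains to tell the reachable states of the original program from those that can reach an error. Every safe inductive invariant of the original program must make this distinction.

We give three exact answers for finite-state programs whose threads are deterministic and access at most one register per step. If movers are justified by the absence of conflicts, and one test serves both phases of a transaction, the problem is complete for promise symmetric alternation ($\mathrm{prS}_2^p$). If the post-commit phase has its own test, it is $\Sigma_2^p$-complete. If steps need only commute up to thread bisimulation, it is PSPACE-complete, already for two threads with two single-writer registers.

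Unless the polynomial hierarchy collapses, each level has superpolynomially shorter proofs than the previous one on some programs. Under the same assumption, even static reduction cannot always be replaced by a polynomial-size inductive invariant with history variables.

## 1 Introduction

Symbolic model checkers such as IC3 [2] prove safety by finding an inductive invariant. For concurrent software, the invariant must account for all combinations of intermediate thread states. Lipton's reduction [17] removes many combinations by fusing steps that commute with other threads, called *movers*, into transactions.

Günther et al. [13] made this reduction dynamic and combined it with IC3. Their instrumentation tests a moving condition at run time. Their encoding permits loops before the commit of a transaction, during which the other threads stand still. Their reduction theorem requires commutativity only up to thread bisimulation.

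There are two evident ways to improve on this. One can replace their three heuristic conditions by better ones. One can also let the bisimulation relate different data, since their instrumentation uses it only to forget phases. We determine how much either improvement can save an invariant-based model checker.

Call a state *doomed* if an error is reachable from it. A safe inductive invariant contains all reachable states and no doomed state. The *separation problem* asks us to tell these two kinds of states apart in the original program, given an invariant of the reduced one. Without reduction, we would just evaluate the invariant. The complexity of the problem thus measures the work that the reduction has taken out of the invariant.

We consider finite-state programs with deterministic threads and at most one register access per step. Programs, conditions and invariants are given by circuits.

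| Reduction | Separation is complete for | Hardness uses |
|---|---|---|
| Conflict-based, one test for both phases | $\mathrm{prS}_2^p$ (Theorem 1) | two threads, one shared bit, static movers |
| Conflict-based, separate post-commit test | $\Sigma_2^p$ (Theorem 2) | many threads, one register, blocking steps |
| Up to thread bisimulation | PSPACE (Theorem 3) | two threads, two single-writer registers |

The first row limits all conflict-based heuristics with a single test. In the worst case they save no more than the fusion of thread-local steps (Section 2), although they may do much better on a given program. The second row has an unexpected cause: the places where transactions stop can store information (Section 4). The third row shows that the reduction theorem of [13] allows the largest saving possible for any technique (Section 5). Section 6 derives superpolynomial gaps in proof size, assuming that the polynomial hierarchy does not collapse.

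## 2 Motivating Example

Let $V(w,u,v)$ be a circuit, with $u,v\in\{0,\dots,N-1\}$ and $N=2^\ell$. View $V(w,\cdot,\cdot)$ as a Boolean matrix. Two threads run the code in Figure 1, where each numbered line is one step and only `f` is shared.

```
inputs: w (equal in both threads), u;  initially t = v = 0 and f = 0

1: if t < N { if V(w,u,t) t++; goto 1 }
   else     { u = 0; t = 0; goto 2 }
2: if t < N { if V(w,t,v) { v = (v+1) mod N; t = 0 } else t++; goto 2 }
   else     goto 3
3: if swap(f,1) == 1 error else halt
```
*Figure 1. Row and column.*

Line 1 checks that row $u$ is all true and then forgets $u$. Line 2 searches for a column that is all false. No matrix has both, so the program is safe.

**Without reduction.** Let $\sigma_w$ be the state in which both threads are at line 2 with $u=t=v=0$, and $f=0$. It is reachable if there is an all-true row, and doomed if there is an all-false column. Every safe inductive invariant must distinguish these cases.

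**With reduction.** Lines 1 and 2 are local, so each thread is one transaction. While thread 1 runs, thread 2 still holds its input $u_2$. The invariant need only record what thread 1 learns about that row. If thread 1 finishes, we have $\neg V(w,u_2,v_1)$, and thread 2 can never pass $t_2=v_1$ in line 1. The idle thread has supplied the instance of a quantifier, and the invariant has size linear in that of $V$.

## 3 Preliminaries

**Programs.** A program has $n$ threads and $m$ shared registers, which hold bit vectors. Each thread has a control flow graph with at most $L$ locations. Its local state includes its location and determines the register, if any, at which it is *poised*.

A step applies a partial function to the local state and the value of that register, and updates both. The thread is *enabled* if the function is defined, and *blocked* otherwise. We write $\sigma\to_i\sigma'$ for a step of thread $i$. At the locations `halt` and `error`, a thread is blocked and poised at no register. An *error state* has some thread at `error`.

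All functions, and the set $\mathit{Init}$ of initial states, are given by circuits. A *safe inductive invariant* contains $\mathit{Init}$, is closed under steps, and contains no error state.

**Moving conditions.** Two threads *conflict* in a state if they are poised at the same register and at least one has an enabled step that changes its value.

**Definition 1 (conflict-based conditions).** Sets of states $c_1,\dots,c_n$ are *conflict-based moving conditions* if:

- (C1) In every state of $c_i$, thread $i$ is enabled and conflicts with no thread.
- (C2) $c_i$ is closed under the steps of all threads $j\ne i$.

A *mover step* is a step of a thread $i$ from a state in $c_i$.

These are the dynamic both-movers of [13, Def. 1] in the case where commutativity comes from the absence of conflicts. All three heuristics of [13] argue in this way. We drop the requirement that a statement preserve its own condition. The upper bounds do not need it, and the tests in our examples meet it.

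**Transactions.** Fix a set $\mathit{LFS}_i$ of locations that meets every cycle of thread $i$. Let $d_i\subseteq c_i$ satisfy (C2) and contain no state with $i$ in $\mathit{LFS}_i$. A transaction of thread $i$ has three parts:

1. The *pre-phase* runs while the state is in $c_i$.
2. The *commit* is one step from a state outside $c_i$.
3. The *post-phase* runs while the state is in $d_i$.

The post-phase has at most $L$ steps. We write $\mathrm{fin}_i(\sigma)$ for its last state when it starts in $\sigma$.

This is the instrumentation of [13, Table 1] without its dummy steps. It has *one test* if $d_i$ consists of all states of $c_i$ with $i$ outside $\mathit{LFS}_i$. That happens when the edges leaving a location share their condition. In general it has *two tests*, because rule R4 of [13] checks the conditions of all outgoing edges, while R1 and R2 check only the edge taken. Separate left- and right-moving conditions [13, App. A.3] also give two tests.

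**Definition 2 (certificate).** A *certificate* consists of circuits for $c_i$ and $d_i$ as above, and for sets $E,P_1,\dots,P_n$, such that:

- (I1) $\mathit{Init}\subseteq E\subseteq P_i$, and $P_i$ contains no error state.
- (I2) If $\sigma\in P_i\cap c_i$ and $\sigma\to_i\sigma'$, then $\sigma'\in P_i$.
- (I3) If $\sigma\in P_i\setminus c_i$ and $\sigma\to_i\sigma'$, then $\mathrm{fin}_i(\sigma')\in E$.

Thus $E$ is the invariant between transactions, and $P_i$ is the invariant during a pre-phase of $i$. The block encoding of [13, Sect. 5] also hides loop-free parts of pre-phases. This changes circuit sizes only polynomially, since a hidden state can be run forward to the next exposed one.

**Definition 3 (separation problem).** The input is a program, a certificate and a state. It is promised that the certificate is valid and that the state is either reachable or doomed in the original program. The task is to decide whether it is reachable.

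**Symmetric alternation.** A promise problem is in $\mathrm{prS}_2^p$ [3, 19] if there is a polynomial-time predicate $V$, the *referee*, such that yes-instances satisfy $\exists u\forall v\,V(w,u,v)$ and no-instances satisfy $\exists v\forall u\,\neg V(w,u,v)$. Here $u$ and $v$ have polynomial length. Such a problem is solved both by a language in $\Sigma_2^p$ and by one in $\Pi_2^p$.

## 4 Conflict-Based Reduction

We first turn a certificate into a quantified invariant of the original program. We then determine how much of the quantification is needed. Appendix A contains the proofs.

### 4.1 Undoing the Reduction

A *completion* of $\sigma$ is a run of mover steps from $\sigma$ in which each thread takes at most $L$ steps. Completions account for unfinished post-phases.

**Lemma 1.**

(a) Let $\sigma\in c_i$ and $j\ne i$. Then $j$ is enabled in $\sigma$ iff it is enabled after the step of $i$. If it is, the two steps commute, and the step of $i$ remains a mover step.

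(b) All maximal completions of $\sigma$ end in the same state $\sigma^*$. If $\sigma$ is doomed, so is $\sigma^*$.

(c) At polynomial cost, we may assume that $P_i$ is closed under all steps of $i$.

We assume (c) in the upper bounds.

An unfinished pre-phase may be exponentially long, so we cannot guess its steps. We guess its origin and a few states that protect the registers it has used. We then require its net effect to preserve the sets that steps of its thread preserve.

**Definition 4 (witness).** Consider a state $\tau$ and sets $Z_1,\dots,Z_n$ of at most $2m$ states each. Let $F_i$ be the set of registers accessed by the steps of $i$ from $Z_i$. Let $W_i\subseteq F_i$ contain those that one of these steps changes. These data are a *witness* for a state $\rho$ if:

- (W1) $Z_i\subseteq c_i$, and every state in $Z_i$ differs from $\rho$ only in the local state of $i$ and in $W_i$.
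- (W2) $\tau\in E$, $W_i\cap F_j=\emptyset$ for $i\ne j$, and $\tau$ agrees with $\rho$ on all registers outside $\bigcup_iW_i$.
- (W3) Let $\mathrm{put}_i(\theta)$ be $\theta$ with the local state of $i$ and the registers $W_i$ taken from $\rho$. For every $\theta$ that agrees with $\tau$ on the local state of $i$ and on $F_i$,
$$\theta\in P_i\Rightarrow \mathrm{put}_i(\theta)\in P_i,\qquad \theta\in c_j\Rightarrow \mathrm{put}_i(\theta)\in c_j\quad(j\ne i).$$

**Lemma 2.** The set $J=\{\sigma\mid\sigma^*\text{ has a witness}\}$ is a safe inductive invariant of the original program. It is defined by a formula $\exists y\forall z\,\Phi(\sigma,y,z)$ whose circuit $\Phi$ can be built in polynomial time.

### 4.2 One Test

If $\sigma$ is doomed, every alleged witness for $\sigma^*$ has a flaw. For symmetric alternation, the refuter must point out the flaw without having seen the witness. An error run can rely on exponentially many instances of (W3). We therefore rearrange it so that it relies on only polynomially many.

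Thread $j$ is *critical via* a set $T$ of threads in state $\eta$ if it is blocked, or if a run of $T\setminus\{j\}$ from $\eta$ leads to a conflict between $j$ and a thread of $T$. It is *critical* if it is critical via the set of all threads. By (C1) and (C2), this implies $\eta\notin c_j$.

A *block* of $j$ is a solo run of $j$ that ends with $\eta_0\to_j\cdots\to_j\eta_p$, where $p\ge1$ and:

- $j$ is critical in $\eta_0$;
- $j$ is outside $\mathit{LFS}_j$ in $\eta_1,\dots,\eta_{p-1}$;
- in $\eta_p$, thread $j$ is in $\mathit{LFS}_j$ or critical.

The *anchors* of the block are $\eta_0$ and, unless $j$ is then in $\mathit{LFS}_j$, also $\eta_p$. In a sequence of blocks, a thread has *started* once one of its blocks has begun. An anchor is *exceptional* if its thread is not critical there via the started threads.

**Lemma 3.** From every doomed state there is a sequence of blocks, followed by a possibly empty solo run whose thread ends at `error`, with at most $2n^2m+n^2+n$ exceptional anchors.

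**Theorem 1.** For one-test certificates, the separation problem is $\mathrm{prS}_2^p$-complete. It is hard already for two threads and one shared bit, with only thread-local steps as movers.

### 4.3 Two Tests

With two tests, a post-phase may stop before a step that the next pre-phase will treat as a mover. Whether it stops can depend on the private data of other threads. The location of a waiting thread then records one bit of history for the invariant, without affecting the program's behavior.

Figure 2 uses this effect. Its only register $T$ holds a slot $(r,k)$, with $0\le r\le N$ and $0\le k\le\ell+1$. Slots are ordered lexicographically, and `advance` moves to the next one.

```
initially T = (0,0) and all threads are at line 1

Check (inputs w, u; t = 0)
1: if t < N { if V(w,u,t) t++; goto 1 } else { u = 0; goto 2 }
2: if T == (N,0) error else halt

Refute (the same input w; v = 0)
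1: await T == (r,k) for some r < N and k in {0, ℓ+1};
   if k == 0 and V(w,r,v) { v = (v+1) mod N } else advance T;
   goto 1

Mem[b,k], for b in {0,1} and 1 <= k <= ℓ   (q = 0)
1: await T == (r,k) for some r < N with r mod 2 == b;
   q = r; advance T; goto 2
2: skip; goto 1
```
*Figure 2. Storing history in transaction boundaries.*

Check verifies that row $u$ is all true. Refute finds a false entry in each row in turn, and forgets each when it moves on. A short invariant needs the entry that was found in row $u$. We make the Mem threads remember it.

Let $\beta_r$ be the number whose $k$-th bit is 1 iff $\mathrm{Mem}[r\bmod2,k]$ is at line 1. Let $\mathit{src}_r$ be $v$ if $r=u$, and $\beta_{r-1}$ otherwise.

The movers are line 1 of Check and line 2 of each Mem thread. The only nonempty post-phase tests belong to the Mem threads, whose feedback sets contain just line 1. For $\mathrm{Mem}[b,k]$ at line 2, the test is
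$$\text{Check is not at line 1}\ \ \lor\ \ T>(q,k+1)\ \ \lor\ \ \big(T=(q,k+1)\land\text{bit }k\text{ of }\mathit{src}_q\text{ is }1\big).\tag{1}$$
In the terms of [13], `skip` has left-moving condition (1) and right-moving condition true. Alternatively, (1) is the both-moving condition of a second edge at line 2 that is never enabled.

In the reduced system, round $u$ copies $v$ into the locations of one bank of Mem threads. Each later round copies it to the other bank.

**Theorem 2.** For two-test certificates, the separation problem is solved by a language in $\Sigma_2^p$ and is $\Sigma_2^p$-hard. It is hard already for programs with one register, when blocking steps and any number of threads are allowed.

## 5 Reduction up to Bisimulation

We use the special case of a parallel transaction system [13, Def. 5] that has no post-phases and one bisimulation for all threads. Its soundness follows from [13, Thm. 1].

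**Definition 5 (bisimulation certificate).** A *bisimulation certificate* consists of circuits for sets $G,I,\mathit{Pre}_1,\dots,\mathit{Pre}_n$ and for an equivalence $\cong$ on $G$, such that:

- (B1) $G$ contains $\mathit{Init}$ and is closed under steps. Membership in $\mathit{Pre}_i$ depends only on the local state of $i$, and fails initially and at `error`.
- (B2) Equivalent states agree on each $\mathit{Pre}_i$, on which threads are at `error`, and on which are enabled. Steps of the same thread take equivalent states to equivalent states.
- (B3) If $\sigma\in G$ and $\sigma\to_i\sigma_1\to_j\sigma_2$, with $\sigma_1\in\mathit{Pre}_i$ and $j\ne i$, then $\sigma\to_j\sigma_1'\to_i\sigma_2'$ for some $\sigma_1'$ and some $\sigma_2'\cong\sigma_2$.
- (B4) $\mathit{Init}\subseteq I\subseteq G$, and $I$ contains no error state. It is closed under steps of $i$ from states outside $\bigcup_{j\ne i}\mathit{Pre}_j$.

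Let two threads each count to $N$, so that their progress is a point of a square. If each thread is one transaction, the reduced system visits only the boundary. We hide a long computation in the interior.

Let $Q$ be a permutation of bit vectors and $\varphi$ a predicate on them. Define
$$h(a,b)=\min(a,\,b,\,N-a,\,N-b).$$
A *view* is a triple $(a,b,z)$ with position $(a,b)\in\{0,\dots,N\}^2$ and value $z$. Its *base* is $Q^{h(a,b)}(z)$. Moving a view preserves its base:
$$\mathrm{move}\big((a,b,z),(a',b')\big)=\big(a',b',Q^{h(a,b)-h(a',b')}(z)\big).$$
A move over Manhattan distance at most 2 takes at most two applications of $Q$ or $Q^{-1}$.

Thread $i$ keeps a local view $Y_i$ and publishes it in its register $X_i$. Figure 3 shows thread 1. Thread 2 is symmetric, with the two coordinates exchanged. A thread blocks if asked to move a view over a distance greater than 2.

```
initially all four views equal (0,0,z), for any z with φ(z)

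read:  X = X2;  let (a,b) and (a',b') be the positions of Y1 and X;
       Y1 = move(a <= a'+1 ? X : Y1, (a+1,b'));
       if a+1 < N goto write
       else if φ(value of Y1) halt else error
write: X1 = Y1; goto read
```
*Figure 3. A reversible computation inside a square. The temporaries of `read` are not part of the state.*

Reads and writes conflict here, but they commute up to a bisimulation that forgets outdated views. On the boundary we have $h=0$, so the invariant just checks $\varphi$. At the center, an invariant would have to evaluate $\varphi(Q^{N/2}(z))$.

**Theorem 3.** For bisimulation certificates, the separation problem is PSPACE-complete. It is hard already for two threads that communicate by reading and writing two single-writer registers.

**Why conflicts matter.** Theorems 1 and 2 do not cover every both-mover allowed by [13, Def. 1]. To see the difference, keep a single view $(a,b,z)$ in one register. Let thread 1 atomically move it to $(a+1,b)$ while $a<N$, and then assert $a<N\lor\varphi(z)$. Let thread 2 be symmetric. The moves conflict, yet commute exactly with all steps of the other thread. The reduced system stays on the boundary, while the state with view $(N/2,N/2,z)$ is reachable if $\varphi(Q^{N/2}(z))$ holds and doomed otherwise. So compound atomic updates also give PSPACE-hardness. Bisimulation obtains it from plain reads and writes.

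## 6 Proof Size

*History variables* are additional state bits that are initialized and updated along with a program, and that never block or influence it. We count them in the size of an invariant.

**Corollary 1.** Unless the polynomial hierarchy collapses, there are families of polynomial-size programs with each of the following properties.

1. They have polynomial-size one-test certificates with only thread-local movers. They have no polynomial-size safe inductive invariants, even with history variables.
2. They have polynomial-size two-test certificates, but no polynomial-size one-test certificates.
3. They have polynomial-size bisimulation certificates, but no polynomial-size two-test certificates.

The lower bounds in items 2 and 3 hold for every choice of conflict-based conditions and feedback sets. Item 2 also shows that recognizing more movers can hurt. Replacing (1) by true is sound, but destroys all short proofs.

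Some complexity assumption is unavoidable. If PSPACE has polynomial-size circuits, so does the set of reachable states of every program.

## 7 Related Work

Lamport and Schneider [15] and Cohen and Lamport [4] relate a state to a reduced state by undoing pre-phases and finishing post-phases. Lemma 2 follows this idea, with (W1)–(W3) in place of reachability by a pre-phase. Phase variables were used by Flanagan and Qadeer [10], and Laarman [14] derives dynamic movers from stubborn sets. These works establish soundness and do not bound the complexity of invariants. Enea et al. [5] study a different problem, the complexity of checking that a proposed reduction is sound.

The closest separations are those of Farzan and Vandikas [9] and Farzan et al. [8]. They show that reductions permit proofs in restricted assertion languages, such as linear arithmetic or Ashcroft invariants without ghost state. Our lower bounds hold for arbitrary circuits and have matching upper bounds. We know of no earlier classification of this kind.

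Frenkel et al. [11] remove quantifiers from invariants with prophecy witnesses. The idle thread of Section 2 plays a similar role.

Ghost variables are used to export correctness arguments for concurrent programs [7, 20]. Certificates of hardware model checkers can be lifted through transformations such as phase abstraction [12]. Corollary 1 rules out a polynomial lifting through transaction reduction, if the target is an inductive circuit over program and history variables. It does not apply to witnesses that need not be inductive, which [7] permits.

Measuring a proof system by a separation problem is familiar from disjoint NP pairs [18]. Theorem 3 uses the reversible tree traversal of Lange, McKenzie and Tapp [16], which Eppstein [6] applies to iterated bijections. That commuting operations can be implemented from registers goes back to Aspnes and Herlihy [1].

## 8 Conclusions

For finite-state programs with deterministic threads and single-register steps, we determined how hard the original invariants can be when the reduced system has a small one. Conflict-based conditions stop at the second level of the polynomial hierarchy, while commutativity up to bisimulation reaches PSPACE.

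The results concern invariants and their size, not the time needed to find them. The upper bounds leave open nondeterministic threads and one-sided movers such as lock operations.

## A Proofs

### A.1 Undoing the Reduction

**Proof of Lemma 1.** (a) By (C1), either the threads are not poised at a common register or neither changes it. So neither step affects the other. The last claim is (C2).

(b) By (a), mover steps of different threads commute and remain mover steps. Each uses only its own thread's budget of $L$ steps. Completions thus terminate and have the diamond property, so $\sigma^*$ is unique.

Now take an error run from a state in $c_i$. If $i$ moves in it, (a) lets us bring its first step to the front. Otherwise, (a) lets us perform the whole run after the step of $i$. So mover steps take doomed states to doomed states.

(c) Add to $P_i$ every $\sigma$ with $\mathrm{fin}_i(\sigma)\in E$. A newly added state lies in $d_i\subseteq c_i$, since otherwise $\sigma=\mathrm{fin}_i(\sigma)\in E\subseteq P_i$. Thus (I3) is unaffected, and the successor of a new state has the same value of $\mathrm{fin}_i$. Successors of old states are covered by (I2) and (I3). No error state is added, because errors persist. ∎

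Given $\tau$ and a set $U$ of threads, let $\mathrm{undo}_U(\eta)$ be $\eta$ with the local states of $U$ and the registers $\bigcup_{i\in U}W_i$ taken from $\tau$.

**Lemma 4.** Assume (W1) and (W2) for $\rho$. Let $\eta$ be reached from $\rho$ without steps of $U$, and let $i\in U$ and $j\notin U$.

(a) In $\eta$, thread $j$ is not poised at a register of $W_i$, and $\eta$ agrees with $\rho$ on $F_i$. Applying the same run to $Z_i$ gives a set that satisfies (W1) for $\eta$, with the same $F_i$ and $W_i$.

(b) Thread $j$ has the same step, or is blocked, in both $\eta$ and $\mathrm{undo}_U(\eta)$. So $\mathrm{undo}_U$ maps runs from $\eta$ without steps of $U$ to runs.

(c) The state $\mathrm{undo}_U(\eta)$ agrees with $\tau$ on the local state of $i$ and on $F_i$. Moreover,
$$\mathrm{put}_i(\mathrm{undo}_U(\eta))=\mathrm{undo}_{U\setminus\{i\}}(\eta).$$

*Proof.* (a) By induction, it suffices to consider $\rho$ and one step from it. Local steps are immediate. If $j$ is poised at $x$ in $\rho$, it is poised at $x$ throughout $Z_i$. Then $x\in W_i$ would give a conflict in some state of $Z_i\subseteq c_i$. Hence $x\notin W_i$, and $j$ has the same step in $\rho$ and in all of $Z_i$.

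If that step changes $x$, then $x\notin F_i$, again by (C1). The steps of $i$ from $Z_i$ are therefore unaffected. The successor states lie in $c_i$ by (C2).

(b) This follows from the first claim of (a).

(c) By (W2), a register of $F_i\setminus W_i$ lies in no $W_k$. By (W2) and (a), it has the same value in $\tau$, $\rho$ and $\eta$. This gives the first claim. For the second, the sets $W_k$ are disjoint, and $\eta$ agrees with $\rho$ on the local state of $i$ and on $W_i$. ∎

Remove the threads of $U$ one at a time and apply (c). Then $|U|$ instances of (W3) give
$$\mathrm{undo}_U(\eta)\in c_j\ \Rightarrow\ \eta\in c_j\qquad(j\notin U).\tag{2}$$

**Proof of Lemma 2.** Let $K$ be the set of states that have a witness. Taking $\tau=\rho$ and all $Z_i$ empty shows $E\subseteq K$. No state $\rho\in K$ has a thread $i$ at `error`, since $\mathrm{put}_i(\tau)\in P_i$.

Let $\rho\in K$ and $\rho\to_j\rho'$, and let $U$ contain all threads except $j$.

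*Claim 1. If $\rho\in c_j$, then $\rho'\in K$.*

Keep $\tau$, and apply the step to each $Z_i$ with $i\in U$. Add $\rho$ to $Z_j$ if this enlarges $F_j$ or $W_j$. Retaining one state for each element of $F_j$ and each element of $W_j$ keeps $|Z_j|\le2m$.

By Lemma 4(a), the step accesses no register of $W_i$ and changes none of $F_i$, for $i\in U$. So (W1) and (W2) hold, and (W3) is unchanged for $i\in U$.

For $j$, let $\theta$ agree with $\tau$ on the local state of $j$ and on the new $F_j$. The register accessed by the step, if any, has the same value in $\mathrm{put}_j(\theta)$ as in $\rho$. Indeed, either it lies in the old $W_j$, or $\theta$, $\tau$ and $\rho$ all agree on it. Thus the new $\mathrm{put}_j(\theta)$ is the $j$-successor of the old one. Since $P_j$ and all $c_i$ with $i\ne j$ are closed under steps of $j$, (W3) holds.

*Claim 2. If $\rho\notin c_j$, then at most $L$ mover steps of $j$ lead from $\rho'$ into $K$.*

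The state $\theta=\mathrm{undo}_U(\rho)=\mathrm{put}_j(\tau)$ lies in $P_j$ by (W3), and outside $c_j$ by (2). Its $j$-successor is $\mathrm{undo}_U(\rho')$. Hence $\tau'=\mathrm{fin}_j(\mathrm{undo}_U(\rho'))$ lies in $E$.

By Lemma 4(b), the same post-phase steps lead from $\rho'$ to a state $\rho''$ with $\mathrm{undo}_U(\rho'')=\tau'$. They are mover steps by (2) and $d_j\subseteq c_j$.

A witness for $\rho''$ consists of $\tau'$, the set $Z_j=\emptyset$, and the other $Z_i$ advanced along the run. Conditions (W1) and (W2) follow from Lemma 4(a) and $\tau'=\mathrm{undo}_U(\rho'')$. Condition (W3) is trivial for $j$. For $i\in U$ it is unchanged, by Lemma 4(a) and (c).

*The invariant.* By Claim 1 and Lemma 1(b), $\sigma\in J$ iff some completion of $\sigma$ ends in $K$. So $J$ contains $\mathit{Init}$ and no error state.

Let $\pi$ be a completion from $\sigma$ to $\rho\in K$, and let $\sigma\to_j\sigma'$. If $j$ occurs in $\pi$, bring its first step to the front by Lemma 1(a). The rest is a completion from $\sigma'$ to $\rho$.

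Otherwise, $\pi$ is a completion from $\sigma'$ to the $j$-successor of $\rho$. By the two claims, at most $L$ further mover steps of $j$ reach $K$. In both cases $\sigma'\in J$.

Finally, $\sigma^*$ can be computed, and (W1) and (W2) checked, in polynomial time. Only (W3) needs a universal quantifier. ∎

### A.2 One Test

**Proof of Lemma 3.** Fix an error run $\gamma$ and call its steps *events*. Two events of different threads are *dependent* if they access the same register and at least one changes it. Adjacent events of different threads that are not dependent can be swapped, without altering what either reads or writes.

An event is *free* if no earlier event is dependent with it. An initial segment of a thread's events can be moved to the front if all its events are free. We repeatedly remove a block from the front in this way, keeping the remaining events in their order. If all remaining events are free, we move those of a thread that ends at `error` to the front, and finish with this solo run.

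*Starting a block.* Otherwise, let $b$ be the earliest event that is not free. Let $k$ be its thread and $x$ its register. Let $a$ be the latest earlier event dependent with $b$, and let $j$ be its thread. All events before $b$ are free. Move the events of $j$ up to and including $a$ to the front, and let $\eta_0$ be the state before $a$.

We claim that $j$ is critical via $\{k\}$ in $\eta_0$. From there, run the events of $k$ that precede $b$. Both threads are now poised at $x$, which has the value seen by $a$. If $a$ changes $x$, they conflict.

If $a$ does not change $x$, then $b$ does. No event between $a$ and $b$ in $\gamma$ changes $x$: an event of $j$ would contradict the choice of $a$, and any other would not be free. So $b$ sees the same value as $a$, and again the threads conflict.

*Ending a block.* After $a$, repeat the first applicable rule.

1. If $j$ is in $\mathit{LFS}_j$, stop.
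2. If its next event is free, move that event to the front and add it to the block.
3. If its next event is not free, stop.
4. If it has no event left and is critical, stop.
5. Otherwise, add a new step of $j$ to the block.

In rule 5, $j$ is enabled and has no conflict along the remaining run, so the new step does not disturb that run. The block ends because $\mathit{LFS}_j$ meets every cycle.

We must show that $j$ is critical in rule 3. Let $a'$ be its next event, with register $x'$. Let $D$ be the set of remaining events that precede $a'$ in the transitive closure of dependence and thread order. It contains no event of $j$, and we can run $D$ first, directly followed by $a'$.

If some event of $D$ changes $x'$, there is a conflict with $j$ just before that event. Otherwise $x'$ is constant during $D$, the event $a'$ changes it, and some event of $D$ accesses it. There is a conflict just before that event. So $j$ is critical via the threads of $D$.

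Each block removes at least one event of $\gamma$, so the construction terminates.

*Counting final anchors.* Rule 4 applies at most once per thread. An anchor from rule 3 can be exceptional only if $D$ involves a thread that has not started. That thread starts before the next block of $j$, since all of $D$ is removed before $a'$. This gives at most $n$ such anchors per thread.

*Counting initial anchors.* The anchor $\eta_0$ can be exceptional only if $k$ has not started. Consider two such blocks with the same $(j,k,x)$, chosen through $(a,b)$ and later through $(\hat a,\hat b)$.

The event $\hat b$ was already not free at the earlier choice, so it does not precede $b$. Also $\hat a$ follows $a$, so $\hat b=b$ would contradict the choice of $a$. Hence $b$ precedes $\hat b$.

At the later choice, $b$ is still present, because $k$ has not started. Both $b$ and $\hat a$ are then free, so they are not dependent, and neither changes $x$. Consequently $\hat b$ changes $x$.

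Thus the earlier of any two such events $b$ leaves $x$ unchanged and the later one changes it. There are at most two for each triple $(j,k,x)$. ∎

**Proof of Theorem 1.** *Membership.* Let $\rho=\sigma^*$. The first player proposes a witness for $\rho$. The second proposes a polynomial-length list of pairs $(\eta,U)$. The referee accepts iff (W1) and (W2) hold and (W3) holds, for every $i$, at each listed state $\theta=\mathrm{undo}_U(\eta)$.

If $\sigma$ is reachable, Lemma 2 gives a witness that is accepted against every list.

If $\sigma$ is doomed, so is $\rho$. Take the run from $\rho$ given by Lemma 3, and regard the thread of the final solo run as started once that run begins. The second player lists:

- for each thread that starts, the state where it does so, with the set of threads not started just before;
- for each exceptional anchor, that state with each set of a chain that descends, one thread at a time, from the set of unstarted threads to $\emptyset$.

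This list has polynomial length and does not depend on the proposed witness. Suppose some witness is accepted against it. We show that $\mathrm{undo}_U(\eta)\in E$ at every block boundary $\eta$, where $U$ is the set of unstarted threads. Initially this state is $\tau\in E$.

Let $j$ run next, and let $U'=U\setminus\{j\}$. Then $\mathrm{undo}_{U'}(\eta)\in P_j$. If $j\notin U$, this follows from $E\subseteq P_j$. If $j\in U$, it follows from that inclusion, the listed instance of (W3), and Lemma 4(c). By Lemma 4(b), $\mathrm{undo}_{U'}$ maps the block to a run inside $P_j$.

The image of each anchor lies outside $c_j$. For an exceptional anchor, the listed instances give (2). For any other anchor, Lemma 4(b) carries over the blocking of $j$, or the run of started threads to a conflict.

Let $\theta_0,\dots,\theta_p$ be the images of $\eta_0,\dots,\eta_p$. Take the largest $s<p$ with $\theta_s\notin c_j$. Since there is one test, $\theta_{s+1},\dots,\theta_{p-1}$ lie in $d_j$. The state $\theta_p$ does not. By (I3), $\theta_p=\mathrm{fin}_j(\theta_{s+1})\in E$, which completes the induction.

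In the same way, the final solo run maps to a run inside some $P_j$. It ends in an error state, contradicting (I1).

*Hardness.* Given a problem with referee $V$, build Figure 1 for the input length and map $w$ to the state $\sigma_w$ of Section 2. This state is reachable on yes-instances and doomed on no-instances.

Let $c_i$ hold at lines 1 and 2. Put all locations in $\mathit{LFS}_i$, so that $d_i=\emptyset$. Call a thread *fresh* if it is at line 1 with $t=0$. Let $j=3-i$, and require equal copies of $w$ in all sets below.

Let $E=E_0\cup E_1\cup E_2$. In $E_0$, both threads are fresh and $f=0$. In $E_i$, thread $i$ has halted, $j$ is fresh, and $\neg V(w,u_j,v_i)$. Let $P_i$ be the union of $E_i$ and the following two sets.

- First set: $f=0$, $j$ is fresh, and one of these holds:
  - $i$ is at line 1;
  - $i$ is at line 2, and $t_i>u_j$ implies $\neg V(w,u_j,v_i)$;
  - $i$ is at line 3, and $\neg V(w,u_j,v_i)$.
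- Second set: $j$ has halted, $i$ is at line 1, $t_i\le v_j$, and $\neg V(w,u_i,v_j)$.

The first set contains $E_0$ and is preserved by lines 1 and 2. Line 3 leads from it into $E_i$. The second set contains $E_j$ and is preserved by line 1, which cannot increment $t_i$ when $t_i=v_j<N$. This proves (I1)–(I3). ∎

### A.3 Two Tests

**Proof of Theorem 2.** Membership follows from Lemma 2. For hardness, consider a language defined by $\exists u\forall v\,V(w,u,v)$ and build Figure 2 for the input length.

Let $\sigma_w$ be initial with input $w$, except that Check is at line 2 with $u=0$ and $t=N$. If $w$ is in the language, Check reaches $\sigma_w$ alone from a suitable input $u$. Otherwise every row has a false entry. The other threads can then advance $T$ to $(N,0)$, so $\sigma_w$ is doomed. It remains to give a certificate.

*The conditions.* The movers are local and always enabled, so (C1) and (C2) hold for the $c_i$. Steps of other threads also preserve (1). Check never returns to line 1, and $T$ never decreases. While Check is at line 1 and $T=(q,k+1)$, the values $u$ and $v$ are constant. During that time a thread $\mathrm{Mem}[b',k]$ can only move from line 2 to line 1. So bit $k$ of $\mathit{src}_q$ cannot fall.

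*The invariant.* Let $E$ contain all states in which Check has halted. Let it also contain the states in which Check is at line 1 with $t=0$, the copies of $w$ agree, and $T=(r,k)\le(N,0)$ satisfies:

- (H1) If $k\ge1$, then $\neg V(w,r,v)$.
- (H2) If $r>u$, then $\neg V(w,u,\beta_{r-1})$.
- (H3) Bits $1,\dots,k-1$ of $\beta_r$ and $\mathit{src}_r$ agree.

Initial states satisfy these conditions vacuously. States in which Check has halted stay in $E$, so we consider only the others.

*Refute.* Take $P=E$. At slot $(r,0)$, changing $v$ affects none of the conditions, and advancing establishes (H1). At slot $(r,\ell+1)$, (H3) gives $\beta_r=\mathit{src}_r$. After advancing, (H2) follows from the old (H1) if $r=u$, and from the old (H2) if $r>u$.

*Mem$[b,k]$.* Let $P$ contain the states that are in $E$ for at least one of the two locations of this thread. It is closed under `skip`.

The thread commits only at a slot $(r,k)$ with $r\equiv b\pmod 2$. At that slot, (H1)–(H3) do not mention its location, so the state is in $E$. After the commit, (1) holds iff bit $k$ of $\mathit{src}_r$ is 1. The transaction therefore ends at line 1 exactly in that case. This extends (H3) to bit $k$ and preserves (H1) and (H2).

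*Check.* Let $P$ be the union of three sets:

- Check has halted.
- $T\ne(N,0)$ and Check is not at `error`.
- Check is at line 1, $t\le\beta_{N-1}$, and $\neg V(w,u,\beta_{N-1})$.

By (H2), $E\subseteq P$. Line 1 preserves each set. Line 2 occurs only in the second set, where it leads to `halt` and hence into $E$.

All these sets have polynomial-size circuits that can be built in polynomial time. ∎

### A.4 Bisimulation

**Proof of Theorem 3.** Reachability is in PSPACE, so only hardness needs proof.

*The permutation.* We follow [16]. Fix a deterministic polynomial-space machine that takes at least one step and halts on every input. Form the undirected graph that joins each configuration to its successor. Neighbors can be listed in polynomial time. The component of an initial configuration is a tree with exactly one halting configuration.

Encode directed edges by $\ell$ bits. Let $\pi$ map $(x,y)$ to $(y,x')$, where $x'$ follows $x$ in the cyclic order of the neighbors of $y$. Let $\pi$ fix all other strings. This is a permutation with a polynomial-time inverse. On a tree, it cycles through all directed edges. Set
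$$Q(e,k)=\big(\pi(e),\ (k+[e\text{ ends in an accepting configuration}])\bmod2^{\ell+1}\big).$$
Let $\varphi(e,k)$ mean $k\ne0$, let $t=2^\ell$, and let $z_w=(e_w,0)$, where $e_w$ is the first edge of the computation on $w$. Then $w$ is accepted iff $\varphi(Q^t(z_w))$. Build Figure 3 with $N=2t$.

*The set $G$.* The *own coordinate* of thread $i$ is the $i$-th one. Let $a^*$ and $b^*$ be the own coordinates of $Y_1$ and $Y_2$. The *lag* of a view at $(a,b)$ is $(a^*-a)+(b^*-b)$. A view is *recent* if its lag is at most 2. Define $G$ by three conditions.

- (G1) All four positions are coordinatewise at most $(a^*,b^*)$. The own coordinate of $X_i$ equals that of $Y_i$ at `read`, and is one less otherwise. The own coordinate of $Y_i$ is $N$ iff thread $i$ is at `halt` or `error`.
- (G2) For each view of thread 1, at $(a,b)$, and each view of thread 2, at $(a',b')$, we have $a\le a'+1$ or $b'\le b+1$.
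- (G3) All recent views have the same base.

Condition (G3) is checked by moving the recent views to $(a^*,b^*)$ and comparing their values. By (G2), at least one of $Y_1,Y_2$ is recent. Call the common base of the recent views the *base of the state*. Initial states lie in $G$.

We show that steps preserve $G$ and the base. A write only copies a local view, so this is immediate. By symmetry, it remains to consider a read of thread 1, with $Y_1$ at $(a^*,b)$ and $X_2$ at $(a',b')$. By (G1), $b^*-1\le b'\le b^*$.

- If $a^*\le a'+1$, then $X_2$ is recent and within distance 2 of $(a^*+1,b')$.
- Otherwise (G2) gives $b'\le b+1$. Also $b\le b^*\le b'+1$. So $Y_1$ is recent and within distance 2 of $(a^*+1,b')$.

The read is therefore enabled, and the new view has the base of the state. Its lag is at most 1, while the lags of the other views grow. This preserves (G3) and the base. Condition (G2) holds for the new view because $b^*\le b'+1$. Condition (G1) is immediate.

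*The bisimulation.* Two states of $G$ are equivalent if they have the same locations, the same $(a^*,b^*)$ and the same base. This is decided by comparing values moved to $(a^*,b^*)$. Let $\mathit{Pre}_i$ hold iff the own coordinate of $Y_i$ lies strictly between $0$ and $N$.

Within $G$, a thread is enabled iff it is at `read` or `write`. Its step determines its new location and own coordinate from their old values and the base. In particular, its last read tests $\varphi$ on the base, because $h=0$ at the new position. The step preserves the base and the other thread's location and own coordinate. So the two threads act on equivalence classes by commuting partial functions. This gives (B1)–(B3).

*The invariant.* Let $I$ contain the non-error states of $G$ that lie outside $\mathit{Pre}_1\cap\mathit{Pre}_2$ and whose base satisfies $\varphi$. Outside that intersection, $h(a^*,b^*)=0$. The base is then the value of a recent view moved to $(a^*,b^*)$, so $I$ has a polynomial-size circuit.

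A step permitted by (B4) leaves the other thread outside its pre-phase and preserves the base. It therefore cannot fail the test of $\varphi$. So (B4) holds.

*The hard state.* In $\sigma_w$, let both threads be at `read`, with
$$X_2=Y_2=(t,t,z_w),\qquad X_1=Y_1=\mathrm{move}\big(Y_2,(t,t-1)\big).$$
This state lies in $G$ and has base $z=Q^t(z_w)$.

If $\varphi(z)$ holds, start with all views equal to $(0,0,z)$. Repeat $t$ times: thread 1 reads and writes, then thread 2 reads and writes. This produces the positions of $\sigma_w$. All views have base $z$, and a view is determined by its position and base. Hence $\sigma_w$ is reachable.

If $\varphi(z)$ fails, thread 1 reaches `error` by running alone from $\sigma_w$. ∎

### A.5 Proof Size

**Proof of Corollary 1.** Yap [21] showed that $\Sigma_k^p\subseteq\Pi_k^p/\mathrm{poly}$, or equivalently $\Pi_k^p\subseteq\Sigma_k^p/\mathrm{poly}$, collapses the polynomial hierarchy to level $k+2$. In all three hardness proofs, the program and its certificate depend only on $|w|$. Any other polynomial-size proof of the same program can therefore serve as advice.

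1. Use Figure 1, with $V(w,u,v)$ stating that assignment $v$ falsifies formula $w$. Let $H(\sigma,y)$ be a safe inductive invariant with history variables $y$. The set $\{\sigma\mid\exists y\,H(\sigma,y)\}$ contains all reachable states and no doomed state. So $w$ is unsatisfiable iff $\exists y\,H(\sigma_w,y)$. Polynomial size would give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

2. Use Figure 2 for a $\Sigma_2^p$-complete language. By Theorem 1, polynomial-size one-test certificates would give $\Sigma_2^p\subseteq\Pi_2^p/\mathrm{poly}$.

3. Use Figure 3 for a PSPACE-complete language. By Theorem 2, polynomial-size two-test certificates would give $\Pi_2^p\subseteq\mathrm{PSPACE}\subseteq\Sigma_2^p/\mathrm{poly}$. ∎
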